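\documentclass[a4paper,10pt]{article}
\usepackage{times,a4wide,amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\Det}{\mathrm{D}}

\begin{document}

\title{\LARGE\bf Resilient Distributed $H_\infty$ Estimation under Biasing
Attacks: Exact Solvability Conditions for Innovation-Driven Detectors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study distributed $H_\infty$ estimation when an adversary adds biasing
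inputs to some of the node observers. The plant is linear and time-varying
with bounded coefficients, and the directed graph and link matrices are fixed.
The attack detectors are trusted, possibly nonlinear Lipschitz systems driven
by the innovations. We show that resilience, uniform in the starting time, can
be achieved if and only if the error dynamics of each strongly connected
component, extended with attack models on the union of any two possible sets
of attacked nodes, are uniformly detectable. Linear detectors succeed if and
only if this holds with attack models at all nodes, and they never need to
communicate. When all sensors and links are noisy, the same stronger condition
is necessary for nonlinear detectors that do not communicate. Under the
previously known sufficient conditions, we obtain the known $H_\infty$ bound
with detectors of lower order that exchange no messages.
\end{abstract}

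\section{Introduction}

The nodes of a distributed observer correct one another, so a bias planted in
the algorithm of one node spreads to the rest. Deghat, Ugrinovskii, Shames and
Langbort~\cite{DUSL} proposed to expose such attacks by a second network of
filters driven by the innovations of the observers. Ugrinovskii~\cite{U18} fed
the outputs of these detectors back to cancel the attack, and proved an
$H_\infty$ bound for time-varying plants. The journal version~\cite{U20} also
allows attacks on the detectors and noise in their messages.

These results give sufficient conditions. In~\cite{U18}, two sets of matrix
inequalities must hold and $2N$ Riccati equations, two for each of the $N$
nodes, must have bounded solutions. For time-invariant plants, \cite{DUSL}
also characterizes detectability of the extended error system of the whole
network. However, even without attacks, such a property does not ensure that
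suitable node gains exist~\cite[Remark~2]{U14}. This leaves open when
resilience is possible, and whether the second network is needed.

We answer both questions for plants with bounded measurable coefficients and
fixed directed graphs with constant, possibly rank-deficient link matrices. As
in~\cite{U18}, the detectors are trusted and use only innovations. We allow
them to be nonlinear, subject to a Lipschitz condition, and require guarantees
that are uniform in the starting time. The attacked set is an unknown member
of a given family $\cJ$; in~\cite{U18}, $\cJ$ consists of all sets of nodes.
To each set $J$ of nodes we attach a detectability condition $\Det(J)$, which
involves no design parameters. Theorem~\ref{main} states the following.
\begin{enumerate}[(a)]
\item Resilience is possible exactly when $\Det(J_1\cup J_2)$ holds for all
$J_1,J_2\in\cJ$.
\item With linear detectors, it is possible exactly when $\Det$ holds for the
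set of all nodes. The second network can then be discarded.
\item If all sensors and links are noisy, the condition in (b) is also exact
for nonlinear detectors that do not communicate. Thus, to benefit from a limit
on the number of attacked nodes, the detectors must both communicate and be
nonlinear.
\item Under the hypotheses of~\cite[Theorem~1]{U18}, the bound of that theorem
is attained without the second network, with smaller detectors, and with gains
that each node still computes by itself in real time.
\end{enumerate}
For instance, suppose that the links carry full state estimates, the attack
entry matrices have full column rank, and the biases are modelled by
integrators. If fewer than half of the nodes of each source component are
attacked, then resilient estimation is possible whenever attack-free
estimation is (Corollary~\ref{cor}). This includes cases in which no linear
design works.

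Several ideas come from earlier work. Time-varying gains were used to overcome
decentralized fixed modes in~\cite{AM,KO}, for time-invariant or periodic
plants and dynamic controllers. Sufficient conditions for memoryless
decentralized feedback of time-invariant plants appear in~\cite{Sun}, and Lie
brackets along directed paths are used in~\cite{MGE}. Our gain construction is
in this spirit, but it is memoryless and permits arbitrary bounded time
variation. Doubling the attack set and running a bank of observers are standard
in secure estimation~\cite{PDB,CWH}. The proof of (c) splices several runs
together, as in~\cite{FLM}, and (d) uses the decoupling inequality
of~\cite{ZU,U18}. The role of source components in attack-free time-invariant
estimation is known from~\cite{PM}.

\emph{Notation}: $|\cdot|$ is the Euclidean norm or the induced matrix norm,
$|\cdot|_F$ is the Frobenius norm, and a prime denotes transposition. We write
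$\|z\|_{[a,b]}$ for the norm in $L_2[a,b]$ and $\|z\|$ for the norm in
$L_2[t_0,\infty)$, where $t_0$ is the starting time. A signal without its node
index is stacked over the nodes. The transition matrix of $\dot z=G(t)z$ is
$\Phi_G$. We call $G$ \emph{stable} if
$|\Phi_G(t,s)|\le c\exp(-\lambda(t-s))$ for all $t\ge s\ge0$ and some
$c,\lambda>0$.

\section{Observer networks under biasing attacks}

The plant and the measurements at the nodes $i\in\bV=\{1,\dots,N\}$ are
\begin{equation}
\dot x=A(t)x+B(t)w,\qquad y_i=C_i(t)x+D_i(t)v_i,\qquad x\in\mathbf{R}^n.
\end{equation}
All coefficients are bounded and measurable on $[0,\infty)$. Node $i$ keeps an
estimate $\hat x_i$. From each neighbour $j\in\bN_i\subset\bV\setminus\{i\}$
it receives
\[
c_{ij}=W_{ij}\hat x_j+H_{ij}v_{ij},
\]
where $W_{ij}\ne0$ and $H_{ij}$ are constant. The disturbances $w,v_i,v_{ij}$
belong to $L_2$. The links $j\to i$, $j\in\bN_i$, form a directed graph, whose
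strongly connected components we simply call \emph{components}. Let $\bU_i$
consist of $i$ and all nodes that have a directed path to $i$.

Put $e_i=x-\hat x_i$. The innovation at node $i$ is
\begin{equation}\label{zeta}
\zeta_i=\col\big(y_i-C_i\hat x_i,\,(c_{ij}-W_{ij}\hat x_i)_{j\in\bN_i}\big)
=\cC_ie+\mathbf{D}_i\mathbf{v}_i,
\end{equation}
where $\mathbf{v}_i=\col(v_i,(v_{ij})_j)$,
$\mathbf{D}_i=\diag(D_i,(H_{ij})_j)$ and
\begin{equation}\label{Ci}
\cC_ie=\col\big(C_ie_i,\,(W_{ij}(e_i-e_j))_{j\in\bN_i}\big).
\end{equation}
The observer at node $i$ and its error obey
\begin{equation}\label{obs}
\dot{\hat x}_i=A\hat x_i+F_if_i+q_i,\qquad
\dot e_i=Ae_i+Bw-F_if_i-q_i .
\end{equation}
Here $q_i$ is the correction chosen by the designer, $F_i$ is a known constant
matrix, and $f_i\in\mathbf{R}^{n_{f_i}}$ is the attack. A node that cannot be
attacked has $n_{f_i}=0$.

We use the attack model of~\cite{DUSL,U18}. A locally square integrable $f_i$
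determines $\epsilon_i$ and $\nu_i$ through the tracking loop
\begin{equation}\label{model}
\dot\epsilon_i=\Omega_i\epsilon_i+\Gamma_i\nu_i,\qquad
\nu_i=\Upsilon_i\epsilon_i-f_i,\qquad \epsilon_i(t_0)=0.
\end{equation}
The loop is assumed stable, that is,
$\Lambda_i=\Omega_i+\Gamma_i\Upsilon_i$ is Hurwitz. The attack is
\emph{admissible} if $\nu_i\in L_2$. The \emph{integrator model} is
$\Omega_i=0$, $\Gamma_i=-I$, $\Upsilon_i=I$. It admits every sum of a constant
and an $L_2$ signal, and more generally every sum of an $L_2$ signal and a
signal with derivative in $L_2$.

The defender knows that the attacked set $\{i:f_i\ne0\}$ belongs to a family
$\cJ$ of subsets of $\bV$. We assume that $\cJ$ contains all singletons and is
closed under taking subsets. Examples are the family $2^{\bV}$ of all sets and
the family of sets with at most $s\ge1$ elements.

\section{Problem Formulation}

Each node must produce its correction $q_i$ and an estimate $\varphi_i$ of
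$f_i$. Our necessary conditions apply to the following class of designs.

\begin{definition}
A \emph{scheme} assigns to each starting time $t_0\ge0$ and each node $i$ a map
$(\zeta_j)_{j\in\bU_i}\mapsto(q_i,\varphi_i)$ between locally square
integrable signals on $[t_0,\infty)$. The map sends zero to zero. For each
$T>0$ there is $c_T$, independent of $t_0$, such that the differences between
any two inputs and between their outputs satisfy
\begin{equation}\label{lip}
\|\Delta q_i\|^2_{[t_0,t]}+\|\Delta\varphi_i\|^2_{[t_0,t]}
\le c_T\sum_{j\in\bU_i}\|\Delta\zeta_j\|^2_{[t_0,t]},
\qquad t_0\le t\le t_0+T.
\end{equation}
The scheme is \emph{linear} if these maps are linear. It is \emph{silent} if
$(q_i,\varphi_i)$ depends on $\zeta_i$ only.
\end{definition}

Inequality (\ref{lip}) implies causality. By Picard iteration it also gives
existence and uniqueness of solutions of (\ref{zeta}), (\ref{obs}). A scheme
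may have infinite order and may forward any amount of data along the links
without noise. The designs of~\cite{U18}, with bounded coefficients and
detectors starting at zero, are linear schemes. In a silent scheme the only
transmitted signals are the $c_{ij}$.

\begin{definition}\label{res}
A scheme is \emph{$\cJ$-resilient} if there are $c,\lambda,\gamma_0>0$ such
that the following hold for every $t_0$ and every $e(t_0)$.
\begin{enumerate}[(i)]
\item Without disturbances and attacks,
$|e(t)|+|\varphi(t)|\le c\exp(-\lambda(t-t_0))|e(t_0)|$.
\item For all $L_2$ disturbances and all admissible attacks whose attacked set
is in $\cJ$,
\begin{equation}\label{Hinf}
\|e\|^2+\|\varphi-f\|^2\le\gamma_0^2
\big(|e(t_0)|^2+\|w\|^2+\|\mathbf{v}\|^2+\|\nu\|^2\big).
\end{equation}
\end{enumerate}
\end{definition}

These are the requirements of~\cite{U18} in a quantitative form that is
uniform in $t_0$. In particular, (\ref{Hinf}) bounds the cost
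$\int e'Pe\,dt$ used there, for every $P\ge0$. The problem is to decide when a
$\cJ$-resilient scheme exists and to construct one. All our constructions use
the feedback structure of~\cite{U18},
\begin{equation}\label{q}
q_i=L_i(t)\zeta_i-F_i\varphi_i .
\end{equation}

\section{Existence and design of resilient observers}

\subsection{Analysis of the extended error dynamics}

The simplest detector is an internal model of the attack~\cite{FW}, driven by
the local innovation:
\begin{equation}\label{PI}
\dot\mu_i=\Omega_i\mu_i+\check L_i(t)\zeta_i,\qquad
\varphi_i=\Upsilon_i\mu_i,\qquad\mu_i(t_0)=0.
\end{equation}
With bounded gains, (\ref{q}) and (\ref{PI}) form a linear silent scheme. Put
$\delta_i=\epsilon_i-\mu_i$, $z_i=\col(e_i,\delta_i)$ and
$\bL_i=\col(L_i,\check L_i)$. Then $f_i-\varphi_i=\Upsilon_i\delta_i-\nu_i$
and
\begin{gather}
\dot z_i=\bA_iz_i+\mathbf{B}_i\col(w,\nu_i)
-\bL_i(\cC_iz+\mathbf{D}_i\mathbf{v}_i),\label{err}\\
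\bA_i=\begin{bmatrix}A&-F_i\Upsilon_i\\0&\Omega_i\end{bmatrix},\qquad
\mathbf{B}_i=\begin{bmatrix}B&F_i\\0&\Gamma_i\end{bmatrix},\nonumber
\end{gather}
where $\cC_iz$ means $\cC_ie$. If the unforced network (\ref{err}) is stable,
the variation of constants formula shows that this scheme is
$2^{\bV}$-resilient.

For $J\subset\bV$, the \emph{$J$-system} is obtained from (\ref{err}) by
deleting $\delta_i$ and $\nu_i$ at the nodes $i\notin J$. At those nodes
$z_i=e_i$ and $\bA_i=A$. For a component $S$, let
$\bA_S^J=\diag(\bA_i)_{i\in S}$. Let $\cC_S^J$ map $\col(z_i)_{i\in S}$ to
$\col(\cC_iz)_{i\in S}$, with $e_j=0$ substituted in (\ref{Ci}) for
$j\notin S$.

We use a continuous-time form of the detectability notion of~\cite{AM2}.

\begin{definition}
A bounded measurable pair $(\bA,\cC)$ is \emph{uniformly detectable} if there
are $T,\beta>0$ and $\rho\in(0,1)$ such that all solutions of $\dot z=\bA z$
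satisfy
\begin{equation}\label{UD}
|z(t+T)|^2\le\rho\big(|z(t)|^2+\beta\|\cC z\|^2_{[t,t+T]}\big),\qquad t\ge0.
\end{equation}
\emph{Condition $\Det(J)$} holds if $(\bA_S^J,\cC_S^J)$ is uniformly
detectable for every component $S$.
\end{definition}

Iterating (\ref{UD}) makes $\rho$ as small as desired, so the property does not
depend on the choice of constant coordinates. The next lemma collects standard
facts; its last step is Datko's argument~\cite{Datko}. It also shows that for
constant pairs the property is ordinary detectability.

\begin{lemma}\label{L1}
For a bounded measurable pair $(\bA,\cC)$, the following are equivalent.
\begin{enumerate}[(a)]
\item The pair is uniformly detectable.
\item $\bA-\bK\cC$ is stable for some bounded measurable $\bK$.
\item There is a constant $a>0$, and for each $T$ a constant $c_T$, such that
all solutions of $\dot z=\bA z$ satisfy
\[
\|z\|^2_{[t_0,t]}\le a|z(t_0)|^2+c_T\|\cC z\|^2_{[t_0,t]},
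\qquad 0\le t_0\le t\le t_0+T.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a)$\Rightarrow$(b). On $[kT,(k+1)T)$ put $\Phi=\Phi_{\bA}(t,kT)$ and
\[
Q(t)=I+\beta\int_{kT}^t\Phi'\cC'\cC\Phi\,ds,\qquad
\bK=\beta\Phi Q^{-1}\Phi'\cC'.
\]
This gain is bounded uniformly in $k$. Along $\dot z=(\bA-\bK\cC)z$, the vector
$Q\Phi^{-1}z$ has zero derivative, so $z=\Phi Q^{-1}z(kT)$. At the right
endpoint, (\ref{UD}) reads $\Phi'\Phi\le\rho Q$. Hence
\[
|z((k+1)T)|^2\le\rho\,z(kT)'Q^{-1}z(kT)\le\rho|z(kT)|^2 .
\]

(b)$\Rightarrow$(c). Write $\dot z=\bA z$ as
$\dot z=(\bA-\bK\cC)z+\bK(\cC z)$ and use stability.

(c)$\Rightarrow$(a). Put $b=\exp(2\sup|\bA|)$, $T=1+2ba^2$, $t_1=t+T$ and
$\chi=\|\cC z\|_{[t,t_1]}$. For $s\in[t,t_1-1]$,
\[
|z(t_1)|^2\le b\|z\|^2_{[t_1-1,t_1]}\le b\big(a|z(s)|^2+c_T\chi^2\big).
\]
Averaging over $s$ and applying (c) again gives
\[
|z(t_1)|^2\le\frac{ba}{T-1}\big(a|z(t)|^2+c_T\chi^2\big)+bc_T\chi^2,
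\]
which is (\ref{UD}) with $\rho=1/2$.
\end{proof}

\subsection{The design procedure}

The gain $\bK$ in Lemma~\ref{L1} sends every innovation to every node of a
component, so it cannot be used directly. The design has three steps.
\begin{enumerate}[1.]
\item Express $\bK\cC$ through gains that the nodes can apply, in finitely
many constant coordinate systems.
\item Switch rapidly between these coordinate systems, producing the changes of
coordinates by short pulses of the link gains. This stabilizes the $J$-system.
\item If $\Det(\bV)$ holds, use the resulting gains in (\ref{q}), (\ref{PI}).
Otherwise run one detector for each set $J_1\cup J_2$ and fuse their outputs.
\end{enumerate}
Under the hypotheses of~\cite{U18}, the first two steps can be replaced by an
explicit formula, given in Section~\ref{sec:ric}.

\subsubsection{Stabilization of the error dynamics (\ref{err}) by local gains}

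Fix $J$ and a component $S$, and write $(\bA,\cC)=(\bA_S^J,\cC_S^J)$. A gain
is \emph{local} if it is bounded, measurable and of the form
$\diag(\bL_i)_{i\in S}$. Let $\mathcal{Z}_i$ be the subspace of states that
vanish outside block $i$.

For each link $j\to i$ inside $S$, choose a nonzero row of $W_{ij}$, and let
$\omega_{ij}$ be the corresponding row of $\cC$. This row is constant, belongs
to node $i$, and is nonzero on both $\mathcal{Z}_i$ and $\mathcal{Z}_j$. Call
\begin{equation}\label{elem}
\exp(\sigma l\omega_{ij}),\qquad
\sigma\in\mathbf{R},\quad l\in\mathcal{Z}_i,\quad\omega_{ij}l=1,
\end{equation}
an \emph{elementary matrix}. Its generator equals $-\bL\cC$ for a constant
local gain $\bL$, whose only nonzero column is $-\sigma l$. Let $\mathcal{G}$
be the group of finite products of elementary matrices, including $I$.

\begin{lemma}\label{L2}
For every bounded measurable $\bK$, there are constant matrices
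$g_1,\dots,g_m\in\mathcal{G}$ and local gains $\bL^1,\dots,\bL^m$ such that
\begin{equation}\label{dec}
\bK(t)\cC(t)=\sum_{r=1}^mg_r^{-1}\bL^r(t)\cC(t)g_r,\qquad t\ge0.
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathcal{X}$ be the set of all matrix functions of the form on the right
of (\ref{dec}), with any $m$. It is closed under sums, under multiplication by
bounded measurable scalar functions, and under $X\mapsto g^{-1}Xg$ for
$g\in\mathcal{G}$.

Fix a row $c(t)$ of $\cC(t)$. Say that node $j$ is \emph{reached} if
$\xi c\in\mathcal{X}$ for all $\xi\in\mathcal{Z}_j$. The node to which the row
belongs is reached, by taking $g=I$.

Suppose that $j$ is reached and $j\to i$ is a link inside $S$. Write
$\omega=\omega_{ij}$. Choose $\xi\in\mathcal{Z}_j$ and any
$l\in\mathcal{Z}_i$ with $\omega\xi=\omega l=1$. Then $\Pi=l\omega$ is a
projection, and $g_\lambda=I-\Pi+\lambda\Pi$ is elementary for every
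$\lambda>0$. For $X=\xi c\in\mathcal{X}$ we have
\[
g_\lambda^{-1}Xg_\lambda=\Pi X\Pi+(I-\Pi)X(I-\Pi)
+\lambda^{-1}\Pi X(I-\Pi)+\lambda(I-\Pi)X\Pi .
\]
Adding these identities for $\lambda=\frac12,1,2$ with weights
$\frac43,-2,\frac23$ shows that $\mathcal{X}$ contains
\[
\Pi X(I-\Pi)=lc-(cl)\,l\omega .
\]
Now $l\omega\in\mathcal{X}$, because $\omega$ belongs to node $i$, and $cl$ is
a bounded scalar function. Hence $lc\in\mathcal{X}$. The vectors
$l\in\mathcal{Z}_i$ with $\omega l=1$ span $\mathcal{Z}_i$, so $i$ is reached.

By strong connectivity all nodes of $S$ are reached. Thus
$\xi c\in\mathcal{X}$ for every state vector $\xi$ and every row $c$. The
matrix $\bK\cC$ is a finite sum of such terms with bounded scalar
coefficients.
\end{proof}

The coefficients are only measurable, so a periodic switching rule could miss
the times at which a sensor is informative. We select the schedule by a greedy
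version of Maurey's sampling argument.

\begin{lemma}\label{L3}
If $\Det(J)$ holds, there are bounded measurable gains $\bL_i^J$, $i\in\bV$,
for which the unforced $J$-system is stable.
\end{lemma}

\begin{proof}
When the components are suitably ordered, the system matrix is block
triangular with diagonal blocks
$\bA_S^J-\diag(\bL_i)_{i\in S}\,\cC_S^J$. A bounded block triangular matrix
with stable diagonal blocks is stable. It is therefore enough to treat one
component.

Take $\bK$ from Lemma~\ref{L1} and its decomposition (\ref{dec}). Choose $T_1$
such that $|\Phi_{\bA-\bK\cC}(t+T_1,t)|\le1/4$ for all $t$. We construct the
gain separately on each window $[t_1,t_2]=[kT_1,(k+1)T_1]$. All estimates
below are uniform in $k$.

\emph{A convex combination.} For $0<\theta<1/m$ put $g_0=I$, $\bL^0=0$,
$p_0=1-m\theta$, $p_1=\dots=p_m=\theta$, and
\[
G_r=g_r^{-1}(\bA-\theta^{-1}\bL^r\cC)g_r,\qquad r=0,\dots,m.
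\]
By (\ref{dec}),
\[
\bar G:=\sum_{r=0}^mp_rG_r
=\bA-\bK\cC+\theta\sum_{r=1}^m(g_r^{-1}\bA g_r-\bA).
\]
The last sum is bounded independently of $\theta$. By Gronwall's inequality we
can fix $\theta$ so small that $|\Phi_{\bar G}(t_2,t_1)|\le1/2$. Let $b$ bound
all $|G_r(t)|_F$.

\emph{A schedule.} Divide the window into $\ell$ consecutive slots
$\mathcal{I}_1,\dots,\mathcal{I}_\ell$ of length $h=T_1/\ell$. The matrices
$M_{j,r}=\int_{\mathcal{I}_j}(G_r-\bar G)\,dt$ satisfy
$\sum_rp_rM_{j,r}=0$ and $|M_{j,r}|_F\le2bh$. Starting from $\Sigma_0=0$, we
can therefore choose $r(j)$ successively so that
\[
\operatorname{tr}(\Sigma_{j-1}'M_{j,r(j)})\le0,\qquad
\Sigma_j=\Sigma_{j-1}+M_{j,r(j)}.
\]
Then $|\Sigma_j|_F^2\le4b^2h^2j\le4b^2hT_1$. Put $G=G_{r(j)}$ on
$\mathcal{I}_j$ and $\Sigma(t)=\int_{t_1}^t(G-\bar G)\,ds$. We have
$|\Sigma(t)|\le2b(\sqrt{hT_1}+h)$ throughout the window. Variation of constants
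and integration by parts give
\begin{align*}
\Phi_G(t_2,t_1)-\Phi_{\bar G}(t_2,t_1)
&=\Sigma(t_2)\Phi_G(t_2,t_1)\\
&\quad+\int_{t_1}^{t_2}\Phi_{\bar G}(t_2,s)(\bar G\Sigma-\Sigma G)(s)
\Phi_G(s,t_1)\,ds .
\end{align*}
All transition matrices here have norm at most $\exp(bT_1)$, so the right side
is $O(\sqrt h)$. Fix $\ell$ so large that $|\Phi_G(t_2,t_1)|\le2/3$.

\emph{Implementation.} On a slot with index $r$, the transition matrix of $G$
is $g_r^{-1}\Theta g_r$, where $\Theta$ is that of
$\bA-\theta^{-1}\bL^r\cC$. Let $\exp(-\bL\cC)$ be an elementary matrix, and
apply the local gain $\bL/\eta$ for a time $\eta$. After rescaling this
interval to unit length, the system matrix is $\eta\bA-\bL\cC$, where
$\bL\cC$ is constant. The transition matrix is thus
$\exp(-\bL\cC)+O(\eta)$.

Fix factorizations of all $g_r$ and $g_r^{-1}$ into elementary matrices. Begin
the slot with the pulses for $g_r$, end it with the pulses for $g_r^{-1}$, and
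use the gain $\theta^{-1}\bL^r$ in between. For small $\eta$ the pulses fit in
the slot, and the middle part has transition matrix $\Theta+O(\eta)$. The
whole slot then has transition matrix $g_r^{-1}\Theta g_r+O(\eta)$.

Since $\ell$ is fixed, we can fix $\eta$ so that the transition matrix over
every window has norm at most $3/4$. The resulting gain is local and bounded on
$[0,\infty)$, so the closed loop is stable.
\end{proof}

This construction uses the model of the whole component, known one slot in
advance. It requires no exchange of measured data beyond the $c_{ij}$.

\subsubsection{Fusion of detectors for an unknown attacked set}

Suppose that $\Det(J)$ holds for every $J=J_1\cup J_2$ with $J_1,J_2\in\cJ$.
For each such $J$, take the gains $\bL_i^J=\col(L_i^J,\check L_i^J)$ of
Lemma~\ref{L3}. Node $i$ runs, from zero initial conditions, the detector
\begin{equation}\label{bank}
\begin{aligned}
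\dot{\hat e}_i^J&=A\hat e_i^J-F_i\varphi_i^J-q_i+L_i^Jr_i^J,\\
\dot\mu_i^J&=\Omega_i\mu_i^J+\check L_i^Jr_i^J,\qquad
\varphi_i^J=\Upsilon_i\mu_i^J,\qquad r_i^J=\zeta_i-\cC_i\hat e^J.
\end{aligned}
\end{equation}
For $i\notin J$, the state $\mu_i^J$ is absent and $\varphi_i^J=0$. As
in~\cite{U18}, forming $r_i^J$ requires the messages $W_{ij}\hat e_j^J$ from
the neighbours. Define
\begin{equation}\label{fuse}
\varphi_i=\max_{J_1\in\cJ}\ \min_{J_2\in\cJ}\ \varphi_i^{J_1\cup J_2},\qquad
q_i=L_i^{\emptyset}\zeta_i-F_i\varphi_i,
\end{equation}
where the maximum and minimum are taken entrywise. The nodes do not have to
agree on a hypothesis about the attacked set.

\begin{lemma}\label{L4}
If $\Det(J_1\cup J_2)$ holds for all $J_1,J_2\in\cJ$, then (\ref{bank}),
(\ref{fuse}) is a $\cJ$-resilient scheme. If the detector messages carry
additive $L_2$ noise, (\ref{Hinf}) holds with that noise included in
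$\mathbf{v}$.
\end{lemma}

\begin{proof}
The right sides of (\ref{bank}) and (\ref{fuse}) vanish at zero and are
globally Lipschitz in the states and innovations, uniformly in time. Data
travel only along links. Gronwall's inequality therefore gives (\ref{lip}).

Let $J_*\in\cJ$ be the attacked set, and consider a detector with
$J\supset J_*$. Subtract (\ref{bank}) from (\ref{obs}) and (\ref{model}). The
correction $q_i$ cancels. The variables $e_i-\hat e_i^J$, together with
$\epsilon_i-\mu_i^J$ for $i\in J$, satisfy the $J$-system with gains
$\bL_i^J$. Message noise only adds to the term $\mathbf{D}_i\mathbf{v}_i$. By
stability, $\|\varphi^J-f\|^2$ obeys a bound of the form (\ref{Hinf}), and
$\varphi^J$ decays exponentially in the absence of disturbances and attacks.

Choosing $J_1=J_*$ in (\ref{fuse}) gives a lower bound for $\varphi_i$, and
choosing $J_2=J_*$ gives an upper bound:
\[
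\min_{J\in\cJ}\varphi_i^{J_*\cup J}\le\varphi_i
\le\max_{J\in\cJ}\varphi_i^{J_*\cup J}.
\]
Consequently, at every time,
\[
|\varphi-f|^2\le\sum_{J\in\cJ}|\varphi^{J_*\cup J}-f|^2,
\]
and $\varphi$ inherits both properties. Finally,
\[
\dot e_i=Ae_i-L_i^{\emptyset}\cC_ie+Bw
-L_i^{\emptyset}\mathbf{D}_i\mathbf{v}_i+F_i(\varphi_i-f_i).
\]
This is the stable $\emptyset$-system with the extra input $\varphi-f$. Both
requirements of Definition~\ref{res} follow.
\end{proof}

For a detector with $J\not\supset J_*$, the same stable error system has the
additional inputs $F_if_i$, $i\in J_*\setminus J$. Its state thus remains
bounded under bounded admissible attacks.

\subsubsection{Decentralized gains with a prescribed $H_\infty$ bound}
\label{sec:ric}

We now recall the hypotheses of~\cite[Theorem~1]{U18}. As made explicit
in~\cite{U20}, $(D_iD_i')^{-1}$ is assumed to exist and be bounded. Put
$\bar{\mathbf{C}}_i=\col(C_i,(W_{ij})_j)$ and
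$\mathbf{C}_i=[\bar{\mathbf{C}}_i\ \ 0]$. Given matrices $Z_{ij}>0$, let
$U_{ij}=H_{ij}H_{ij}'+Z_{ij}$ and $\mathbf{E}_i=\diag(D_iD_i',(U_{ij})_j)$.
Define the symmetric matrix $\Psi$ by
\[
e'\Psi e=\sum_i\sum_{j\in\bN_i}
e_i'W_{ij}'U_{ij}^{-1}\big(Z_{ij}U_{ij}^{-1}W_{ij}e_i-2W_{ij}e_j\big).
\]
This is the matrix denoted $\Phi+\Phi'-\Delta$ in~\cite{U18}. Define
$\bar{\mathbf{E}}_i$ and $\bar\Psi$ in the same way from possibly different
matrices $\bar Z_{ij}>0$.

Let $P\ge0$ be given. \emph{Hypothesis (H)} consists of the above assumption on
$D_i$ and the following requirements, for some $Z_{ij},\bar Z_{ij}>0$,
$\gamma,\bar\gamma>0$, $R_i,\check R_i,\bar R_i\ge0$ and
$X_i,\check X_i,\bar X_i>0$. First,
\begin{equation}\label{LMI}
\diag(R_i)+\gamma^2\Psi>0,\qquad\check R_i>\Upsilon_i'\Upsilon_i,\qquad
\diag(\bar R_i)+\bar\gamma^2\bar\Psi>P.
\end{equation}
Second, with $\mathbf{R}_i=\diag(R_i,\check R_i)$, the equations
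\begin{align}
\dot{\mathbf{Y}}_i&=\bA_i\mathbf{Y}_i+\mathbf{Y}_i\bA_i'
-\mathbf{Y}_i(\mathbf{C}_i'\mathbf{E}_i^{-1}\mathbf{C}_i
-\gamma^{-2}\mathbf{R}_i)\mathbf{Y}_i+\mathbf{B}_i\mathbf{B}_i',\label{R1}\\
\dot Y_i&=AY_i+Y_iA'
-Y_i(\bar{\mathbf{C}}_i'\bar{\mathbf{E}}_i^{-1}\bar{\mathbf{C}}_i
-\bar\gamma^{-2}\bar R_i)Y_i+BB'+F_iF_i',\label{R2}
\end{align}
with $\mathbf{Y}_i(0)=\diag(X_i,\check X_i)^{-1}$ and
$Y_i(0)=\bar X_i^{-1}$, have bounded, uniformly positive definite solutions on
$[0,\infty)$.

In~\cite{U18}, equation (\ref{R1}) defines the detector network and (\ref{R2})
defines the observer network. We add the two information matrices and obtain a
single network.

\begin{lemma}\label{L5}
Assume (H). For $\tau>0$, put $\kappa=(1+\tau)\gamma^2$ and
\begin{equation}\label{gain}
\mathbf{Q}_i=\diag(Y_i^{-1},0)+\kappa\mathbf{Y}_i^{-1},\qquad
\bL_i=\mathbf{Q}_i^{-1}\mathbf{C}_i'
(\bar{\mathbf{E}}_i^{-1}+\kappa\mathbf{E}_i^{-1}).
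\end{equation}
Then (\ref{q}), (\ref{PI}) is $2^{\bV}$-resilient, and for $t_0=0$,
\begin{align}
\int_0^\infty e'Pe\,dt\le\bar\gamma^2\sum_{i=1}^N\Big(
&e_i(0)'(\bar X_i+\kappa X_i)e_i(0)
+(1+\kappa)(\|w\|^2+\|\mathbf{v}_i\|^2)\nonumber\\
&+(1+\tau^{-1}+\kappa)\|\nu_i\|^2\Big).\label{bound}
\end{align}
\end{lemma}

\begin{proof}
The matrices $\mathbf{Q}_i$ are bounded and uniformly positive definite, and
the gains are bounded. Put $s_i=\bar{\mathbf{C}}_ie_i$. We first check the
decoupling inequality
\begin{equation}\label{decouple}
\sum_is_i'\mathbf{E}_i^{-1}(s_i-2\zeta_i)\le|\mathbf{v}|^2-e'\Psi e.
\end{equation}
The sensor block of node $i$ contributes
$|v_i|^2-|v_i+D_i'(D_iD_i')^{-1}C_ie_i|^2\le|v_i|^2$. With
$u=U_{ij}^{-1}W_{ij}e_i$, the block of the link $j\to i$ contributes
\[
-u'U_{ij}u+2u'W_{ij}e_j-2u'H_{ij}v_{ij}
\le-u'Z_{ij}u+2u'W_{ij}e_j+|v_{ij}|^2.
\]
Summation gives (\ref{decouple}). The same argument applies to
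$\bar{\mathbf{E}}_i$ and $\bar\Psi$.

Let $b_i=\bA_iz_i+\mathbf{B}_i\col(w,\nu_i)$, so that
$\dot z_i=b_i-\bL_i\zeta_i$. The first block of $b_i$ is
$\bar b_i=Ae_i+Bw+F_i(\varphi_i-f_i)$. Differentiate the inverses of the
solutions of (\ref{R1}) and (\ref{R2}), and complete the squares:
\begin{align*}
z_i'\tfrac{d}{dt}(\mathbf{Y}_i^{-1})z_i+2z_i'\mathbf{Y}_i^{-1}b_i
&\le s_i'\mathbf{E}_i^{-1}s_i-\gamma^{-2}z_i'\mathbf{R}_iz_i
+|w|^2+|\nu_i|^2,\\
e_i'\tfrac{d}{dt}(Y_i^{-1})e_i+2e_i'Y_i^{-1}\bar b_i
&\le s_i'\bar{\mathbf{E}}_i^{-1}s_i-\bar\gamma^{-2}e_i'\bar R_ie_i
+|w|^2+|\varphi_i-f_i|^2.
\end{align*}
Let $V=\sum_iz_i'\mathbf{Q}_iz_i$. By (\ref{gain}), the injection terms in
$\dot V$ equal
$-2\sum_is_i'(\bar{\mathbf{E}}_i^{-1}+\kappa\mathbf{E}_i^{-1})\zeta_i$. Add
the two inequalities with weights $\kappa$ and $1$. Then apply both versions of
(\ref{decouple}) and the estimate
$|\varphi_i-f_i|^2\le(1+\tau)|\Upsilon_i\delta_i|^2+(1+\tau^{-1})|\nu_i|^2$.
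This gives
\begin{align*}
\dot V\le{}&-e'\big(\bar\gamma^{-2}\diag(\bar R_i)+\bar\Psi\big)e
-\kappa e'\big(\gamma^{-2}\diag(R_i)+\Psi\big)e\\
&-(1+\tau)\sum_i\delta_i'(\check R_i-\Upsilon_i'\Upsilon_i)\delta_i\\
&+\sum_i\big((1+\kappa)(|w|^2+|\mathbf{v}_i|^2)
+(1+\tau^{-1}+\kappa)|\nu_i|^2\big).
\end{align*}
By (\ref{LMI}), the first three terms together are at most
$-\bar\gamma^{-2}e'Pe-\varepsilon|z|^2$ for some $\varepsilon>0$. Hence the
unforced system (\ref{err}) is stable. Integration with $\delta_i(0)=0$ gives
(\ref{bound}).
\end{proof}

For $\tau=1$, (\ref{bound}) is the bound of~\cite[Theorem~1]{U18}.\footnote{The
initial weights are printed there as $X_i^{-1}$ and $\bar X_i^{-1}$. The stated
initial conditions of the Riccati equations correspond to $X_i$ and $\bar X_i$;
cf.~\cite[Lemma~2]{U20}.} Node $i$ computes (\ref{gain}) from its own two
Riccati equations. Its detector has order $\dim\epsilon_i$, compared with
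$n+\dim\epsilon_i$ in~\cite{U18}.

\subsection{Necessity of the detectability conditions}

We say that \emph{all channels are noisy} if
$(\mathbf{D}_i\mathbf{D}_i')^{-1}$ exists and is bounded for every $i$.

\begin{lemma}\label{L6}
Suppose that a scheme is $\cJ$-resilient.
\begin{enumerate}[(a)]
\item $\Det(J_1\cup J_2)$ holds for all $J_1,J_2\in\cJ$.
\item If the scheme is linear, then $\Det(\bV)$ holds.
\item If the scheme is silent and all channels are noisy, then $\Det(\bV)$
holds.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $J=J_1\cup J_2$ in (a) and $J=\bV$ in (c). Fix a component $S$, a time
$t_0$ and a solution $z^0$ of $\dot z=\bA_S^Jz$. Denote its blocks by $e_i^0$
and $\epsilon_i^0$, and put $f_i^0=\Upsilon_i\epsilon_i^0$. Set $e_i^0=0$
outside $S$ and $f_i^0=0$ outside $S\cap J$, so that
$\dot e_i^0=Ae_i^0-F_if_i^0$ for all $i$. Write
\[
\alpha=|z^0(t_0)|,\qquad\chi(t)=\|\cC_S^Jz^0\|_{[t_0,t]}.
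\]
Below, $a$ denotes constants independent of $z^0,t_0,t,T$, while constants
$c_T$ may depend on $T$. We will prove that
\begin{equation}\label{goal}
\|e^0\|_{[t_0,t]}+\|f^0\|_{[t_0,t]}\le a\alpha+c_T\chi(t),
\qquad t_0\le t\le t_0+T.
\end{equation}
Since $\dot\epsilon_i^0=\Lambda_i\epsilon_i^0-\Gamma_if_i^0$ and $\Lambda_i$ is
Hurwitz, a bound of the same form then holds for $z^0$. Lemma~\ref{L1}(c) gives
$\Det(J)$.

We use two facts. First, the attacks $\pm f_i^0$ are admissible, with
$\|\nu_i\|\le a\alpha$. Indeed, for $f_i=f_i^0$, (\ref{model}) gives
\[
\nu_i=\Upsilon_i(\epsilon_i-\epsilon_i^0),\qquad
\tfrac{d}{dt}(\epsilon_i-\epsilon_i^0)=\Lambda_i(\epsilon_i-\epsilon_i^0).
\]
Second, let $\bU$ be the set $\bU_i$ common to all $i\in S$. No link enters
$\bU$ from outside, and no link goes from $S$ to $\bU\setminus S$. Hence
\begin{equation}\label{up}
\sum_{i\in\bU}\|\cC_ie^0\|^2_{[t_0,t]}=\chi(t)^2 .
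\end{equation}

(a) We may take $J_1$ and $J_2$ disjoint. Consider two runs without
disturbances. In the first, $e(t_0)=e^0(t_0)$ and the nodes $i\in J_1$ are
attacked with $f_i^0$. In the second, $e(t_0)=0$ and the nodes $i\in J_2$ are
attacked with $-f_i^0$. Let $\Delta$ denote the first run minus the second.
Then $\Delta f=f^0$, and (\ref{Hinf}) applied to both runs gives
\begin{equation}\label{two}
\|\Delta e\|+\|\Delta\varphi-f^0\|\le a\alpha.
\end{equation}
The signal $d=\Delta e-e^0$ satisfies $\dot d_i=Ad_i-\Delta q_i$ and
$d(t_0)=0$. Put $p(t)=\sum_{i\in\bU}\|\Delta\zeta_i\|^2_{[t_0,t]}$. By
(\ref{lip}), $|d_i(t)|^2\le c_Tp(t)$ for $i\in\bU$. Since
$\Delta\zeta_i=\cC_ie^0+\cC_id$, equation (\ref{up}) yields
\[
p(t)\le2\chi(t)^2+c_T\int_{t_0}^tp(s)\,ds .
\]
The function $\chi$ is nondecreasing, so Gronwall's inequality gives
$p(t)\le c_T\chi(t)^2$. Therefore
$\|d_i\|_{[t_0,t]}+\|\Delta\varphi_i\|_{[t_0,t]}\le c_T\chi(t)$ for $i\in S$.
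Together with (\ref{two}), this proves (\ref{goal}).

(b) Every run of a linear scheme is the sum of an attack-free run and $N$ runs
with one attacked node, zero initial errors and no disturbances. Since $\cJ$
contains the singletons, the scheme is $2^{\bV}$-resilient. Now apply (a).

(c) For each $k\in S$, consider the run with zero initial errors and no
disturbances in which only node $k$ is attacked, with $f_k^0$. Let
$\bar e_k,\bar\zeta_k,\bar q_k,\bar\varphi_k$ be the signals of node $k$ in
this run. By (\ref{Hinf}) and (\ref{zeta}),
\begin{equation}\label{single}
\|\bar e_k\|+\|\bar\zeta_k\|+\|\bar\varphi_k-f_k^0\|\le a\alpha.
\end{equation}
For $k\in\bU\setminus S$, set all four signals to zero. The scheme is silent,
so each node $k\in\bU$ responds to $\bar\zeta_k$ with
$(\bar q_k,\bar\varphi_k)$, whatever happens elsewhere.

We splice these signals into one attack-free run. For $k\in\bU$ put
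$e_k=\bar e_k-e_k^0$. The attack terms cancel, leaving
$\dot e_k=Ae_k-\bar q_k$. On $[t_0,t]$ define
\[
\mathbf{v}_k=\mathbf{D}_k'(\mathbf{D}_k\mathbf{D}_k')^{-1}
(\bar\zeta_k-\cC_ke),\qquad k\in\bU,
\]
and set the noise to zero at all other nodes and times. With this noise, the
innovation (\ref{zeta}) at node $k\in\bU$ equals $\bar\zeta_k$. By uniqueness,
the signals $e_k,\bar q_k,\bar\varphi_k$, $k\in\bU$, coincide on $[t_0,t]$ with
those of the attack-free run with this noise, $w=0$ and initial error
$-e^0(t_0)$.

By (\ref{up}) and (\ref{single}), $\|\mathbf{v}\|\le a(\alpha+\chi(t))$. Hence
(\ref{Hinf}) gives
\[
\|\bar e_k-e_k^0\|_{[t_0,t]}+\|\bar\varphi_k\|_{[t_0,t]}
\le a(\alpha+\chi(t)),\qquad k\in S.
\]
Combining this with (\ref{single}) proves (\ref{goal}).
\end{proof}

\subsection{The main result}

\begin{theorem}\label{main}
Let the plant and sensor coefficients be bounded and measurable, let the graph
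and the link matrices $W_{ij}\ne0$, $H_{ij}$ be constant, and let each
$\Lambda_i$ be Hurwitz. Let $\cJ$ contain all singletons and be closed under
taking subsets.
\begin{enumerate}[(i)]
\item A $\cJ$-resilient scheme exists if and only if $\Det(J_1\cup J_2)$ holds
for all $J_1,J_2\in\cJ$. In that case (\ref{bank}), (\ref{fuse}) is such a
scheme, and it tolerates $L_2$ noise in the detector messages.
\item A linear $\cJ$-resilient scheme exists if and only if $\Det(\bV)$ holds.
In that case the silent scheme (\ref{q}), (\ref{PI}), with suitable bounded
gains, is $2^{\bV}$-resilient.
\item If all channels are noisy, a silent $\cJ$-resilient scheme, linear or
not, exists if and only if $\Det(\bV)$ holds.
\item Hypothesis (H) implies $\Det(\bV)$. Under (H), the gains in (ii) can be
taken from the decentralized formula (\ref{gain}), and then (\ref{bound})
holds.
\end{enumerate}
\end{theorem}

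\begin{proof}
Necessity in (i)--(iii) is Lemma~\ref{L6}. Sufficiency in (i) is
Lemma~\ref{L4}. If $\Det(\bV)$ holds, Lemma~\ref{L3} stabilizes (\ref{err}),
so the linear silent scheme (\ref{q}), (\ref{PI}) is $2^{\bV}$-resilient. This
proves sufficiency in (ii) and (iii). Part (iv) follows from Lemma~\ref{L5} and
part (ii).
\end{proof}

The conditions simplify when the links carry full estimates. A \emph{source
component} is one that no link enters from outside. For such a component $S$,
let $C_S=\col(C_i)_{i\in S}$, let the columns of $F_S$ be a basis of
$\bigcap_{i\in S}\operatorname{Im}F_i$, and consider the pair
\begin{equation}\label{red}
\left(\begin{bmatrix}A&-F_S\\0&0\end{bmatrix},\ [\,C_S\ \ 0\,]\right).
\end{equation}
If the intersection is zero, this pair is $(A,C_S)$.

\begin{corollary}\label{cor}
In the setting of Theorem~\ref{main}, let all $W_{ij}$ and $F_i$ have full
column rank, and use the integrator model.
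\begin{enumerate}[(a)]
\item A $\cJ$-resilient scheme exists if and only if $(A,C_S)$ is uniformly
detectable for every source component $S$, and (\ref{red}) is uniformly
detectable for every source component covered by two members of $\cJ$.
\item A linear $\cJ$-resilient scheme exists if and only if (\ref{red}) is
uniformly detectable for every source component.
\end{enumerate}
\end{corollary}

\begin{proof}
Fix $J$ and any component $S$, and write $(\bA,\cC)=(\bA_S^J,\cC_S^J)$. Put
$b_i=F_i\delta_i$ for $i\in S\cap J$ and $b_i=0$ otherwise, and let $e_i=0$
outside $S$. For $i\in S$ and $j\in\bN_i$, along $\dot z=\bA z$ the differences
$d=e_i-e_j$ and $b=b_i-b_j$ satisfy
\begin{equation}\label{diff}
\dot d=Ad-b,\qquad\dot b=0.
\end{equation}
The subspace $\mathcal{M}$ on which all these differences vanish is therefore
invariant. If $S$ is not a source component, $\mathcal{M}=\{0\}$. For a source
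component, the restriction of $(\bA,\cC)$ to $\mathcal{M}$ is, up to
coordinates and zero outputs, the pair (\ref{red}) when $S\subset J$ and the
pair $(A,C_S)$ otherwise. By Theorem~\ref{main}, it suffices to show that
$(\bA,\cC)$ is uniformly detectable exactly when its restriction is. One
direction is immediate.

Conversely, let the restriction satisfy (\ref{UD}) with $\rho=1/4$. For a
solution $z$, put $\chi=\|\cC z\|_{[t,t+T]}$, and let $c$ denote constants
independent of $t$ and $z$. Since $W_{ij}$ has full column rank,
$\|d\|_{[t,t+T]}\le c\chi$. Let $\psi$ be the translate to $[t,t+T]$ of a fixed
smooth function that vanishes at both endpoints and has integral one. By
(\ref{diff}),
\[
b=\int_t^{t+T}(\psi A+\dot\psi I)d\,ds,
\]
so $|b|\le c\chi$. Also $|d(t)|\le c(|d(s)|+|b|)$ for $s\in[t,t+T]$, and
averaging gives $|d(t)|\le c\chi$. Thus $z(t)$ lies within $c\chi$ of
$\mathcal{M}$.

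Let $z^1$ be the solution starting from the orthogonal projection of $z(t)$ on
$\mathcal{M}$. Then $|z-z^1|\le c\chi$ on $[t,t+T]$, and
$\|\cC z^1\|_{[t,t+T]}\le c\chi$. Hence
\[
|z(t+T)|^2\le2|z^1(t+T)|^2+c\chi^2\le\tfrac12|z(t)|^2+c\chi^2.\qedhere
\]
\end{proof}

The following examples show that (H) is strictly stronger than $\Det(\bV)$, and
that $\Det(\bV)$ can be strictly stronger than the condition in
Theorem~\ref{main}(i).

\begin{example}
Take $n=N=2$, $A=F_1=F_2=C_1=I$, $C_2=0$, $D_i=I$, $W_{12}=[0\ \ 1]$,
$W_{21}=[1\ \ 0]$, and the integrator model. If all outputs (\ref{Ci}) vanish
identically, then $e_1=e_2=0$ and hence $\delta_1=\delta_2=0$. So $\Det(\bV)$
holds, and a linear silent resilient scheme exists.

Hypothesis (H) fails for every choice of parameters. For $u=(0,1)'$ we have
$\bar{\mathbf{C}}_2u=0$, so (\ref{R2}) gives
$\frac{d}{dt}u'Y_2^{-1}u\le-2u'Y_2^{-1}u$. Thus $Y_2$ cannot be bounded.
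Constant gains do not stabilize (\ref{err}) either. Only one column of $\bL_2$
acts on the state, and the two-dimensional left eigenspace of $\bA_2$ for the
eigenvalue $1$ contains a nonzero vector that annihilates this column.
\end{example}

\begin{example}
Take a strongly connected graph with $W_{ij}=F_i=I$ and the integrator model.
Let $(A,C_{\bV})$ be constant and detectable, with
$\operatorname{rank}C_{\bV}<n$; a double integrator with position sensors is
one case. For $0\ne\xi\in\ker C_{\bV}$, the vector $\col(\xi,A\xi)$ is an
unobservable equilibrium of (\ref{red}). By Corollary~\ref{cor}, no linear
scheme is resilient even to one attacked node of unknown location. Nonlinear
schemes are resilient to $s\ge1$ attacked nodes if and only if $2s<N$.
\end{example}

\begin{remark}
For the integrator model, the order $n_{f_i}$ of (\ref{PI}) is the least
possible among detectors with an output $\varphi_i=C_{d,i}(t)\mu_i$, as
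in~\cite{U18}. With a smaller order, $\operatorname{Im}C_{d,i}(t)$ is a proper
subspace at each time. The squared distances from the standard basis vectors to
it sum to at least one. For one of these vectors, used as a constant attack,
$\varphi_i-f_i\notin L_2$.
\end{remark}

\begin{remark}
In~\cite{U20} the attack also enters the detector. If a term
$\check F_i(f_i-\varphi_i)$ is added to (\ref{PI}), then (\ref{err}) keeps its
form, with $\Omega_i-\check F_i\Upsilon_i$ and $\Gamma_i+\check F_i$ in place
of $\Omega_i$ and $\Gamma_i$. Lemmas~\ref{L3} and~\ref{L5} apply with this
substitution in their hypotheses. We do not claim the necessary conditions for
that model.
\end{remark}

\section{Conclusion}

For bounded time-varying plants on fixed directed networks, we have determined
when trusted, innovation-driven Lipschitz detectors can make a distributed
observer uniformly resilient to biasing attacks. Communication between
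detectors does not enlarge the class of problems solvable by linear designs,
and it is not needed for the bound of~\cite{U18}. Combined with nonlinear
fusion, it allows the defender to use a limit on the attacked set.

The general construction is an existence result. Its gains may be large and
switch rapidly, they depend on the model of a whole component, and the number
of detectors in (\ref{bank}) can be exponential in $N$. We have not determined
the smallest achievable level $\gamma_0$.

\end{document}
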